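# Finite length and KKT convergence of ADMM for non-convex low-rank tensor completion with a slowly increasing penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-convex models for low-rank tensor completion are commonly solved by the alternating direction method of multipliers (ADMM) with a geometrically increasing penalty. For the minimax $p$-th order concave penalty (MPCP) model, Zhang and Zheng proved that the iterates then have finite length, and stated that the limit is a Karush–Kuhn–Tucker (KKT) point. We show that the second statement is false, and recover both conclusions by changing only the penalty schedule. Suppose that the penalty has bounded non-negative increments and grows at least like $k^a$, where $a>2/(2+p)$. Then the KKT residual tends to zero along the whole sequence, and the iterates either tend to infinity or converge with finite length to a KKT point. If the entries are confined to a bounded range, they always converge. The result holds for general two-block problems in which neither block is smooth or weakly convex, and it needs no error bound or transversality condition. For penalties of order $k^a$, the range $2/(2+p)<a\le1$ is exact in this class.

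## 1 Introduction

Low-rank tensor completion (LRTC) recovers the missing entries of multidimensional data such as videos and multispectral images. Many LRTC models penalize the singular values given by the tensor singular value decomposition (t-SVD) [2], often for all unfoldings in the N-tubal rank [3]. Zhang and Zheng [1] proposed the MPCP function for this purpose. They solve their model by ADMM and multiply the penalty $\rho_k$ by $1.05$ at each step.

Their convergence result has two parts. Theorem 5.1 of [1] shows that the iterates are Cauchy, because the steps are $O(1/\rho_k)$ and hence summable. Theorem 5.2 of [1] asserts that the limit is a KKT point. Its proof discards the product of $\rho_k$ with a term of order $1/\rho_k$, and the assertion fails already for $2\times2$ matrices (Theorem 6.1). For convex problems, Lin, Chen and Ma [4] had observed that one needs $\sum_k1/\rho_k=\infty$. Under that condition, however, the argument for the Cauchy property is lost.

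The existing theory of non-convex splitting does not close this gap. The classical results [5, 6] need a block with Lipschitz gradient, whereas both blocks here are nonsmooth. Yuan [7] and Tao [8] smooth a convex nonsmooth term, and obtain a complexity bound and finite length, respectively, for the smoothed methods. Convergence of the subgradient method with steps of order $1/k$ is proved in [11, 12], but that method in general has neither finite length nor vanishing residuals.

Two recent papers are closest to ours. Lin, Yang, Chen and Ma [9] prove primal–dual convergence and rates for fixed-penalty ADMM with two nonsmooth blocks. They assume a weakly convex regularizer and a subtransversality condition at all KKT points, and show that convergence can fail without this condition. The MPCP function is not weakly convex for $p<1$. Atenas and Solodov [10] dispense with weak convexity by using vanishing step sizes. They prove that cluster points of bounded runs are stationary, but not that the iterates converge.

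This paper makes three contributions.

First, we prove finite length of unsmoothed ADMM with non-summable $1/\rho_k$, without smoothness, weak convexity or subtransversality (Theorem 5.1). The main step bounds the multiplier increments by comparing the run with its own shifts, over lags of order $\rho_k^{p/2}$.

Second, we prove that the KKT residual of the last iterate tends to zero, even on unbounded runs (Theorem 5.2). Together these results give both conclusions of [1] for the MPCP model, unless the iterates escape to infinity (Theorem 5.3).

Third, we show that both ends of the range $2/(2+p)<a\le1$ are exact for our class of problems (Theorems 6.1 and 6.2).

Several ingredients are borrowed. The comparison of two runs perturbs the firm nonexpansiveness of Douglas–Rachford splitting [13]. Summation by parts against bounded multipliers is also used in [9]. The Łojasiewicz argument follows [14], with decaying errors treated in the spirit of [15]. Lemma 5.4 is inspired by the use of asymptotic critical values in [16].

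Section 2 collects notation and known facts. Section 3 establishes the required properties of the MPCP norm, and Section 4 gives the model and the algorithm. Section 5 contains the convergence analysis, Section 6 the examples, and Section 7 concludes.

## 2 Preliminaries

Let $\mathcal B\in\mathbb R^{J_1\times\cdots\times J_N}$, and let $q=1,\dots,Q=N(N-1)/2$ enumerate the pairs of modes $q_1<q_2$. The unfolding $\mathcal B_{\langle q\rangle}$ rearranges $\mathcal B$ into a $J_{q_1}\times J_{q_2}\times n_q$ tensor, where $n_q$ is the product of the other dimensions. Its discrete Fourier transform along the third mode has frontal slices $\bar{\mathcal B}_{\langle q\rangle}^{(j)}$. The operator $\mathcal P_\Omega$ keeps the entries indexed by $\Omega$ and sets the others to zero.

**Definition 2.1 (MPCP function and tensor $p$-th order $\tau$ norm [1]).** For $\tau>1$ and $0<p\le1$, let
$$
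\psi(t)=\begin{cases}|t|-\dfrac{|t|^{1+p}}{(1+p)\tau},&|t|\le\tau^{1/p},\\[2mm] \dfrac{p\,\tau^{1/p}}{1+p},&|t|>\tau^{1/p},\end{cases}
\qquad
f_q(\mathcal B)=\frac1{n_q}\sum_{j,i}\psi\big(\sigma_i(\bar{\mathcal B}_{\langle q\rangle}^{(j)})\big).
$$
The case $p=1$ is the minimax concave penalty.

We write $|\cdot|$ for a Euclidean norm and $\partial$ for the Fréchet subdifferential. Thus $v\in\partial\phi(x)$ means that $\phi(x')\ge\phi(x)+\langle v,x'-x\rangle-o(|x'-x|)$. If $x(\lambda)$ and $\phi(x(\lambda))$ are differentiable at $\lambda$, comparing the two one-sided derivatives gives
$$
(\phi\circ x)'(\lambda)=\langle v,x'(\lambda)\rangle\qquad\text{for all }v\in\partial\phi(x(\lambda)).\tag{2.1}
$$

*Definable* means definable in a fixed polynomially bounded o-minimal structure on the real field. The semialgebraic sets and the real power functions generate such a structure [18]. Definability is preserved by first-order formulas, and in particular by taking infima and subdifferentials.

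**Lemma 2.1 ([17, 18]).**

1. A definable family of non-empty sets has a definable selection.
2. Let finitely many definable real functions depend on a parameter and on a variable $\lambda$ in an interval. There is $n_0$ such that, for every parameter value, removing at most $n_0$ points leaves intervals on which all the functions are $C^1$ and monotone in $\lambda$.
3. If $M:(0,1)\to\mathbb R$ is definable, then $M(e)<e^{-n_1}$ for some $n_1$ and all small $e$.

**Lemma 2.2 (Łojasiewicz inequality).** Let $\Lambda$ be proper, lower semicontinuous and definable, let $\Lambda^*\in\mathbb R$, and let $\mathcal U$ be bounded. There are $\theta\in(0,1)$ and $C,\delta>0$ such that
$$
|\Lambda(\xi)-\Lambda^*|^\theta\le C|v|
$$
whenever $\xi\in\mathcal U$, $|\Lambda(\xi)-\Lambda^*|\le\delta$ and $v\in\partial\Lambda(\xi)$.

This is [19, Theorem 14]. The desingularizing function can be taken to be a power because the structure is polynomially bounded [18].

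## 3 Properties of the tensor $p$-th order $\tau$ norm

For $p<1$ we have $\psi''(t)\to-\infty$ as $t\downarrow0$, so $f_q$ is not weakly convex. The following inequality takes the place of weak convexity.

**Theorem 3.1.** The function $f_q$ is non-negative, definable, and Lipschitz with constant $\min(J_{q_1},J_{q_2})^{1/2}$. There is $\kappa$ such that, for all $\mathcal B,\mathcal B'$ and all $\mathcal V\in\partial f_q(\mathcal B)$,
$$
f_q(\mathcal B')\ge f_q(\mathcal B)+\langle\mathcal V,\mathcal B'-\mathcal B\rangle-\kappa\|\mathcal B'-\mathcal B\|_F^{1+p}.
$$

*Proof.* Singular values are semialgebraic, so $f_q$ is definable. Since $\psi$ is 1-Lipschitz, the Lipschitz bound follows from Mirsky's inequality, the Cauchy–Schwarz inequality and Parseval's identity.

Put $\chi(t)=|t|-\psi(t)$. Its derivative $\chi'(t)=\operatorname{sgn}(t)\min(|t|^p/\tau,1)$ is $p$-Hölder. Let $A,A'$ be Hermitian matrices of order $n$, with eigenvalues $a_i,a_j'$ and orthonormal eigenvectors $e_i,e_j'$. Put $m_{ij}=|\langle e_i,e_j'\rangle|^2$. As in the usual proof of Klein's inequality,
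$$
\operatorname{tr}\big[\chi(A')-\chi(A)-\chi'(A)(A'-A)\big]=\sum_{i,j}m_{ij}\big[\chi(a_j')-\chi(a_i)-\chi'(a_i)(a_j'-a_i)\big].
$$
We have $\sum m_{ij}=n$ and $\sum m_{ij}(a_j'-a_i)^2=\|A'-A\|_F^2$. By Hölder's inequality, the right side is $O(\|A'-A\|_F^{1+p})$, uniformly in $A$ and $A'$.

Apply this to $\begin{pmatrix}0&X\\X^H&0\end{pmatrix}$ for each Fourier slice $X$. The non-zero eigenvalues of this matrix are the numbers $\pm\sigma_i(X)\neq0$. Hence $H=n_q^{-1}\sum_{j,i}\chi(\sigma_i)$ is differentiable, with Taylor remainder at most $\kappa\|\mathcal B'-\mathcal B\|_F^{1+p}$ in absolute value.

Finally, $f_q+H$ is the tensor nuclear norm, which is convex, and $\mathcal V+\nabla H(\mathcal B)$ is one of its subgradients at $\mathcal B$. Subtracting the expansion of $H$ from the subgradient inequality proves the claim. ∎

## 4 MPCP-based model and solving algorithm

Given an observed tensor $\mathcal O$ and weights $\beta_q\ge0$, the model is
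$$
\min_{\mathcal B\in\mathcal C}\ \sum_q\beta_qf_q(\mathcal B),\qquad
\mathcal C=\{\mathcal B:\ \mathcal P_\Omega\mathcal B=\mathcal P_\Omega\mathcal O,\ \|\mathcal B\|_\infty\le U\},\tag{4.1}
$$
where $\|\mathcal P_\Omega\mathcal O\|_\infty\le U\le\infty$. The model of [1] has $U=\infty$. A finite $U$ expresses a known range of pixel values. With the splitting $\mathcal M_q=\mathcal B$, the KKT conditions are
$$
\mathcal M_q=\mathcal B\in\mathcal C,\qquad \mathcal T_q\in\partial(\beta_qf_q)(\mathcal M_q),\qquad-\sum_q\mathcal T_q\in N_{\mathcal C}(\mathcal B),\tag{4.2}
$$
where $N_{\mathcal C}$ is the normal cone. For $U=\infty$, the last condition reads $\mathcal P_{\Omega^c}\sum_q\mathcal T_q=0$.

**Algorithm 1.** Choose $\alpha_q>0$ and any $\mathcal M_q^0,\mathcal T_q^0$. For $k=1,2,\dots$, compute
$$
\begin{aligned}
\mathcal B^k&=\operatorname{Proj}_{\mathcal C}\Big(\sum_q\big(\alpha_q\mathcal M_q^{k-1}-\mathcal T_q^{k-1}/\rho_k\big)\Big/\sum_q\alpha_q\Big),\\
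\mathcal M_q^k&\in\arg\min_{\mathcal M}\ \beta_qf_q(\mathcal M)+\frac{\alpha_q\rho_k}2\Big\|\mathcal B^k-\mathcal M+\frac{\mathcal T_q^{k-1}}{\alpha_q\rho_k}\Big\|_F^2,\\
\mathcal T_q^k&=\mathcal T_q^{k-1}+\alpha_q\rho_k(\mathcal B^k-\mathcal M_q^k).
\end{aligned}
$$

For $U=\infty$ and $\rho_k=1.05^{k-1}$, this is the algorithm of [1]. We require instead that the positive numbers $\rho_k$ satisfy
$$
0\le\rho_{k+1}-\rho_k\le c_1,\qquad\rho_k\ge c_2k^a\qquad\text{for some }c_1,c_2>0\text{ and }a>\frac2{2+p}.\tag{S}
$$
The additive rule $\rho_{k+1}=\rho_k+c_1$ satisfies (S) for every $p$. The cost of an iteration is unchanged.

We analyze ADMM for the general problem $\min\{g(x)+f(z):x=z\}$ in a Euclidean space:
$$
\begin{aligned}
x_k&\in\arg\min_x\ g(x)+\tfrac{\rho_k}2|x-z_{k-1}+y_{k-1}/\rho_k|^2,\\
z_k&\in\arg\min_z\ f(z)+\tfrac{\rho_k}2|x_k-z+y_{k-1}/\rho_k|^2,\\
y_k&=y_{k-1}+\rho_k(x_k-z_k).
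\end{aligned}\tag{4.3}
$$
Its KKT conditions are $x=z$, $y\in\partial f(z)$ and $-y\in\partial g(x)$. We make three assumptions.

**(H1)** The function $f$ is finite and Lipschitz. The function $g$ has a non-empty closed domain and is Lipschitz on it. Both are bounded below.

**(H2)** For every $G$ there is $\kappa$ such that, for $\phi\in\{f,g\}$, all $x,x'$, and all $v\in\partial\phi(x)$ with $|v|\le G$,
$$
\phi(x')\ge\phi(x)+\langle v,x'-x\rangle-\kappa|x'-x|^{1+p}.
$$

**(H3)** Both functions are definable.

Condition (H2) is a global form of the lower-$C^{1,p}$ property [20]. Both blocks may be non-convex. For example, $g$ may be a second MPCP term, or the indicator of a compact definable $C^2$ manifold.

Algorithm 1 is the case
$$
x_k=(\mathcal B^k,\dots,\mathcal B^k),\qquad z_k=(\mathcal M_q^k)_q,\qquad y_k=(\mathcal T_q^k/\alpha_q)_q,
$$
with inner product $\sum_q\alpha_q\langle\cdot,\cdot\rangle$. Here $f(z)=\sum_q\beta_qf_q(\mathcal M_q)$, and $g$ is the indicator of the polyhedron $\{(\mathcal B,\dots,\mathcal B):\mathcal B\in\mathcal C\}$. Theorem 3.1 gives (H1)–(H3).

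## 5 Convergence analysis

Throughout this section, (H1)–(H3) and (S) hold. Put $\gamma_k=1/\rho_k$. The letter $C$ denotes constants that do not depend on the iteration indices. We consider only large indices, so that $\gamma_k\le1$. Condition (S) forces $a\le1$ and gives
$$
\sum_k\gamma_k=\infty,\qquad\sum_k\gamma_k^{1+p}<\infty,\qquad0\le1-\rho_k\gamma_{k+i}\le Ci\gamma_k.\tag{5.1}
$$
Define
$$
\begin{aligned}
s_k&=\rho_k(z_{k-1}-z_k),& d_k&=y_k-y_{k-1}=\rho_k(x_k-z_k),\\
w_k&=s_k-d_k=\rho_k(z_{k-1}-x_k),& u_k&=s_k-y_k=w_k-y_{k-1}.
\end{aligned}
$$
The optimality conditions of (4.3) are
$$
u_k\in\partial g(x_k),\qquad y_k\in\partial f(z_k).\tag{5.2}
$$
Thus $r_k=(|s_k|^2+|d_k|^2)^{1/2}$ bounds both KKT residuals, $|u_k+y_k|$ and $|x_k-z_k|$. We also put
$$
F_k=g(x_k)+f(z_k),\qquad\Lambda_k=F_k-\langle u_k,x_k-z_k\rangle.
$$

**Lemma 5.1.** The sequences $y_k$, $u_k$ and $r_k$ are bounded, and
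$$
|d_k|^2\le-\langle d_k,w_k\rangle+C\gamma_k^p,\qquad r_k^2\le|w_k|^2+C\gamma_k^p,\tag{5.3}
$$
$$
\Lambda_k\le\Lambda_{k-1}-\gamma_k|s_k|^2+C\gamma_k\big(|d_{k-1}|(r_k+r_{k-1})+\gamma_k^p\big).\tag{5.4}
$$

*Proof.* Since $f$ is Lipschitz, $y_k$ is bounded, and hence so is $d_k$. The point $z_{k-1}-\gamma_ky_{k-1}$ is at distance $\gamma_k|u_k|$ from $x_k$ and at distance $O(\gamma_k)$ from $x_{k-1}$. Comparing $x_k$ with $x_{k-1}$ in the $x$-subproblem gives
$$
\tfrac12\gamma_k|u_k|^2\le C\gamma_k(1+|u_k|).
$$
So $u_k$ and $r_k$ are bounded, and both $x_k-x_{k-1}$ and $z_k-z_{k-1}$ are $O(\gamma_k)$.

Adding two instances of (H2) gives
$$
\langle v-v',x-x'\rangle\ge-C|x-x'|^{1+p}\tag{5.5}
$$
for any two subgradient pairs in (5.2) that belong to the same function. For $f$ at steps $k-1$ and $k$, this says $\langle d_k,s_k\rangle\le C\gamma_k^p$, which proves (5.3).

Next, (H2) gives
$$
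F_k-F_{k-1}\le\langle u_k,x_k-x_{k-1}\rangle+\langle y_k,z_k-z_{k-1}\rangle+C\gamma_k^{1+p}.
$$
Substituting $x_i=z_i+\gamma_id_i$ yields
$$
\Lambda_k-\Lambda_{k-1}\le-\gamma_k|s_k|^2-\gamma_{k-1}\langle u_k-u_{k-1},d_{k-1}\rangle+C\gamma_k^{1+p}.
$$
Since $u_k-u_{k-1}=s_k-s_{k-1}-d_k$, (5.4) follows. ∎

To obtain descent from (5.4), we must bound $d_k$. We begin by comparing the run with its shift by $i$ steps.

**Lemma 5.2.** Fix $i\ge1$ and put
$$
D_k=\rho_k(z_{k+i}-z_k)+y_{k+i}-y_k,\qquad P_k=\sum_{l=1}^ir_{k+l}+i\,(r_{k+1}+r_{k+i+1}).
$$
Then $|D_k|\le2P_k$ and, with $C$ independent of $i$,
$$
|w_{k+i+1}-w_{k+1}|^2\le|D_k|^2-|D_{k+1}|^2+C\gamma_k^p(1+P_k^2).\tag{5.6}
$$

*Proof.* Put
$$
Z=\rho_k(z_{k+i}-z_k),\quad Y=y_{k+i}-y_k,\quad W=w_{k+i+1}-w_{k+1},\quad X=\rho_k(x_{k+i+1}-x_{k+1}).
$$
Then $|Z|,|Y|\le P_k$ and $|W|\le2P_k$. The definitions and (5.1) give
$$
u_{k+i+1}-u_{k+1}=W-Y,\qquad X=Z-W+O(\gamma_kP_k),\qquad D_{k+1}=D_k-W+O(\gamma_kP_k).
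$$
Applying (5.5) to both functions, we obtain
$$
\langle W-Y,X\rangle+\langle Y,Z\rangle\ge-C\gamma_k^p\big(|X|^{1+p}+|Z|^{1+p}\big)\ge-C\gamma_k^p(1+P_k^2).
$$
The left side equals $\langle W,D_k\rangle-|W|^2+O(\gamma_kP_k^2)$. Moreover,
$$
|D_{k+1}|^2=|D_k|^2-2\langle W,D_k\rangle+|W|^2+O(\gamma_kP_k^2).
$$
Combining these relations and using $\gamma_k\le\gamma_k^p$ proves (5.6). ∎

Divide the indices into blocks $I_j=\{k_j,\dots,k_{j+1}-1\}$, where $k_1=1$ and $k_{j+1}=k_j+\lceil\rho_{k_j}\rceil$. By (S), the numbers $|I_{j-1}|$, $|I_j|$ and $\rho_k$ for $k\in I_{j-1}\cup I_j$ agree up to constant factors. In particular, $\sum_{k\in I_j}\gamma_k$ lies between two positive constants. Put
$$
E_j=\sum_{k\in I_j}\gamma_k^{1+p},\qquad A_j=E_j+\sum_{k\in I_j}\gamma_kr_k^2.
$$

**Lemma 5.3.** For every $\varepsilon>0$ there is $C_\varepsilon$ such that, for all large $j$,
$$
\sum_{k\in I_j}\gamma_k|d_k|^2\le\varepsilon(A_{j-1}+A_j)+C_\varepsilon E_j.
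$$

*Proof.* Put $n=|I_j|$, $\eta=n^{-p/2}$ and $R=\sum_{k\in I_{j-1}\cup I_j}r_k^2$. Let $h$ be an integer with $1\le h\le n/4$.

Fix $1\le i<2h$. By the Cauchy–Schwarz inequality, the sum of $P_k^2$ over $k_{j-1}\le k\le k_{j+1}-i-2$ is at most $Ch^2R$. Hence some $m\in I_{j-1}$ satisfies
$$
|D_m|^2\le Ch^2R/n\le C\eta^2h^2R.
$$
Summing (5.6) from $m$ to $k_{j+1}-i-2$ gives
$$
\sum_{k:\ k,\,k+i\in I_j}|w_{k+i}-w_k|^2\le C\eta^2(h^2R+n).\tag{5.7}
$$

Split $I_j$ into windows of between $h$ and $2h$ consecutive indices. Let $I$ be a window, and let $\bar w$ be the mean of $w_k$ on $I$. The sum $\sum_{k\in I}d_k$ is a difference of two multipliers, so it is bounded. By (5.3) and Young's inequality,
$$
\sum_{k\in I}|d_k|^2\le\sum_{k\in I}|w_k-\bar w|^2+C|\bar w|+Ch\eta^2.
$$
The first sum on the right equals $|I|^{-1}\sum_{k<l\text{ in }I}|w_k-w_l|^2$. Also, $|\bar w|\le2h^{-1}\sum_{k\in I}r_k$. Adding over the windows and using (5.7), we get
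$$
\sum_{k\in I_j}|d_k|^2\le C\eta^2(h^2R+n)+C\sqrt{nR}/h.
$$

Given $\delta\in(0,1)$, take $h=\lceil\delta/\eta\rceil$. For large $j$ we have $h\le2\delta/\eta\le n/4$, and the right side is at most $C\delta^2R+C\delta^{-4}\eta^2n$. Dividing by $n$ and choosing $\delta$ small proves the lemma. ∎

**Theorem 5.1 (finite length).** We have $\sum_k\gamma_kr_k^2<\infty$, and $F_k$ converges. Moreover, either $|z_k|\to\infty$ or $\sum_k\gamma_kr_k<\infty$. In the second case,
$$
\sum_k\big(|x_k-x_{k-1}|+|z_k-z_{k-1}|+|x_k-z_k|\big)<\infty,
$$
so $x_k$ and $z_k$ are Cauchy sequences with a common limit.

*Proof.* **Step 1: descent.** Apply Young's inequality in (5.4) and sum. For $m<n$,
$$
\Lambda_n+\frac12\sum_{k=m+1}^n\gamma_k(r_k^2+\gamma_k^p)\le\Lambda_m+C\gamma_m+C\sum_{k=m+1}^n\gamma_k(|d_k|^2+\gamma_k^p).\tag{5.8}
$$
Since $\Lambda_k=F_k+O(\gamma_k)$, the sequence $\Lambda_k$ is bounded below. Take $m$ and $n$ at the ends of blocks, and apply Lemma 5.3 with small $\varepsilon$. Absorbing the terms $A_j$ on the left and using $\sum_jE_j<\infty$ gives $\sum_jA_j<\infty$.

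By (5.4), the positive parts of $\Lambda_k-\Lambda_{k-1}$ are now summable. Thus $\Lambda_k$ and $F_k$ converge to a number $\Lambda^*$.

Put $\ell_j=A_j^{1/2}$ and $S_j=\sum_{i\ge j}A_i$. Both tend to zero, and the Cauchy–Schwarz inequality gives
$$
\sum_{k\in I_j}\gamma_kr_k\le C\ell_j.\tag{5.9}
$$

**Step 2: the tail of the series.** Let $m$ minimize $r_m$ over $I_{j-1}$. Then $r_m^2+\gamma_m^p\le C\ell_{j-1}^2$. Let $n\to\infty$ in (5.8), and apply Lemma 5.3 with small fixed $\varepsilon$. This gives
$$
S_j\le2(\Lambda_m-\Lambda^*)+\tfrac12S_{j-2}+C\Big(\gamma_m+\sum_{k\ge k_{j-1}}\gamma_k^{1+p}\Big).
$$
In the last sum, $\gamma_k\le C\min(\gamma_m,k^{-a})$. Splitting the sum at $k=\gamma_m^{-1/a}$ shows that the parenthesis is at most
$$
C\gamma_m^{1+p-1/a}\le C\ell_{j-1}^{\,\varsigma},\qquad\varsigma=\frac{2(1+p-1/a)}p.
$$
The condition $a>2/(2+p)$ says exactly that $\varsigma>1$. Since $S_{j-2}=S_j+\ell_{j-1}^2+\ell_{j-2}^2$, we conclude that
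$$
S_j\le4|\Lambda_m-\Lambda^*|+\ell_{j-1}^2+\ell_{j-2}^2+C\ell_{j-1}^{\,\varsigma}.\tag{5.10}
$$

**Step 3: the Łojasiewicz inequality.** Suppose that $|z_k|$ does not tend to infinity, and let $z^*$ be a cluster point. Call a block *near* if $|z_k-z^*|\le2$ for all its indices.

By (5.2), the definable function
$$
\Lambda(x,z,u)=g(x)+f(z)-\langle u,x-z\rangle
$$
has the subgradient $(0,s_m,z_m-x_m)$ at $(x_m,z_m,u_m)$. Its norm is at most $r_m$. If $j$ is large and $I_{j-1}$ is near, Lemma 2.2 therefore gives $|\Lambda_m-\Lambda^*|^\theta\le C\ell_{j-1}$.

Increase $\theta<1$ so that $\theta\ge\max(1/2,1/\varsigma)$. Then (5.10) gives $S_j^\theta\le C(\ell_{j-1}+\ell_{j-2})$. By concavity of $t^{1-\theta}$,
$$
\ell_j^2=S_j-S_{j+1}\le\frac{S_j^\theta}{1-\theta}\big(S_j^{1-\theta}-S_{j+1}^{1-\theta}\big).
$$
Hence
$$
\ell_j\le\tfrac14(\ell_{j-1}+\ell_{j-2})+C\big(S_j^{1-\theta}-S_{j+1}^{1-\theta}\big).\tag{5.11}
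$$

Choose a large $j_0$ such that $|z_k-z^*|\le1$ for some $k\in I_{j_0-1}$. By (5.9), this block is near. If $I_{j_0-1},\dots,I_{j_1-1}$ are near, summing (5.11) gives
$$
\sum_{j=j_0}^{j_1}\ell_j\le\ell_{j_0-1}+\ell_{j_0-2}+CS_{j_0}^{1-\theta}.
$$
The right side is independent of $j_1$ and is arbitrarily small for large $j_0$. By (5.9), $I_{j_1}$ is then near as well. Induction gives $\sum_j\ell_j<\infty$, and so $\sum_k\gamma_kr_k<\infty$.

The last assertion follows because $|z_k-z_{k-1}|$ and $|x_k-z_k|$ are at most $\gamma_kr_k$. ∎

Since $\sum_k\gamma_k=\infty$, Theorem 5.1 gives $\liminf r_k=0$. It does not exclude short bursts of large residuals, which could produce cluster points of $y_k$ that are not KKT multipliers. The next lemma is the tool for excluding them.

**Lemma 5.4.** Fix $c,G>0$. Call $(\hat z,\hat F,t_1,t_2)$, with $0<t_1\le t_2$, *$e$-radial* if the following holds. For every $\lambda\in[c,2c]$ there are $x,z$, $u\in\partial g(x)$ and $y\in\partial f(z)$ such that $t=|z-\hat z|\in[t_1,t_2]$ and, with $\nu=(z-\hat z)/t$,
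$$
|u|\le G,\qquad|x-z|\le et,\qquad|u+y-\lambda\nu|\le e,\qquad|g(x)+f(z)-\hat F-\lambda t|\le et.
$$
Then, for some $e>0$, no $e$-radial quadruple exists.

*Proof.* By Lemma 2.1(1), choose $x,z,u,y$ as definable functions of $e$, the quadruple and $\lambda$. Write
$$
z=\hat z+t\nu,\qquad x=z+t\xi,\qquad u+y=\lambda\nu+\sigma,\qquad g(x)+f(z)=\hat F+t(\lambda+\alpha),
$$
where $|\xi|,|\sigma|,|\alpha|\le e$. By Lemma 2.1(2), the functions $t$, $\alpha$, $g(x)$, $f(z)$ and the coordinates of $\nu$ and $\xi$ are piecewise $C^1$ and monotone in $\lambda$. The number of pieces is bounded independently of all parameters.

Differentiate the last identity, using (2.1) and $\langle\nu,\nu'\rangle=0$. The terms $\lambda t'$ cancel, leaving
$$
1+\alpha'=\frac{t'}t\big(\langle\sigma,\nu\rangle+\langle u,\xi\rangle-\alpha\big)+\langle\sigma,\nu'\rangle+\langle u,\xi'\rangle.
$$
Thus
$$
1\le|\alpha'|+(2+G)e\,|t'/t|+e|\nu'|+G|\xi'|.
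$$
Integrating over the monotone pieces gives
$$
c\le Ce\big(1+\log(t_2/t_1)\big),\tag{5.12}
$$
with $C$ independent of $e$ and of the quadruple.

Suppose that $e$-radial quadruples exist for every $e>0$. The infimum of $t_2/t_1$ over them is a finite definable function of $e$. By Lemma 2.1(3), for small $e$ there is a quadruple with $t_2/t_1<e^{-n_1}$. This contradicts (5.12) as $e\to0$. ∎

**Theorem 5.2 (KKT conditions).** We have $r_k\to0$, whether or not the iterates are bounded. Every cluster point of $(x_k,z_k,y_k)$ is a KKT point.

*Proof.* By (5.3), it suffices for the first claim to prove $w_k\to0$. Suppose that $|w_k|\ge4c>0$ for infinitely many $k$.

Fix a large integer $n$ and put $\delta=n^{-1/4}$. Constants below may depend on $c$ but not on $n$. An index is *late* if it exceeds a threshold that may depend on $n$.

**Step 1: short windows.** For lag $1$ in Lemma 5.2, $P_l$ is bounded and $D_l=-w_{l+1}+O(\gamma_l)$. Hence
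$$
|w_{l+1}|^2+|w_{l+1}-w_l|^2\le|w_l|^2+C\gamma_l^p.\tag{5.13}
$$
On a late window of between $n$ and $2n$ indices, this gives $\sum|w_{l+1}-w_l|^2\le C$. Sum the first inequality of (5.3) by parts, using $d_l=y_l-y_{l-1}$ and the boundedness of $y_l$. We obtain
$$
\sum|d_l|^2\le C+C\sum|w_{l+1}-w_l|\le C\sqrt n.
$$
So the mean of $|d_l|$ on the window is at most $C\delta$. The weights $\gamma_l$ vary by a factor of at most $2$ on such a window.

For late $m\le k-n$, put $\Gamma_m=\sum_{l=m+1}^k\gamma_l$. Splitting the range into windows gives
$$
\sum_{l=m+1}^k\gamma_l\big(|d_l|+|d_{l-1}|+\gamma_l^p\big)\le C\delta\Gamma_m,\qquad\gamma_m\le2\Gamma_m/n.\tag{5.14}
$$

**Step 2: going back from a burst.** Take a late $k$ with $|w_k|\ge4c$, and put
$$
v_m=\Big(\Gamma_m^{-1}\sum_{l=m+1}^k\gamma_l|s_l|^2\Big)^{1/2}.
$$
By (5.13), $|w_l|\ge3c$ for $k-n<l\le k$. Since $|s_l|\ge|w_l|-|d_l|$, (5.14) gives $v_{k-n}\ge3c-C\delta>2c$. On the other hand, for fixed $m$ we have $v_m\to0$ as $k\to\infty$, because $\sum\gamma_l|s_l|^2<\infty$ and $\sum\gamma_l=\infty$.

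For $\lambda\in[c,2c]$, we may therefore take the largest $m\le k-n$ with $v_{m-1}<\lambda$. This index tends to infinity with $k$, uniformly in $\lambda$. By maximality, $v_m\ge\lambda$. Since $v_{m-1}^2$ is a weighted mean of $v_m^2$ and $|s_m|^2$, we have $|s_m|<\lambda$. Moreover,
$$
\Gamma_m\le c^{-2}\sum_{l>m}\gamma_l|s_l|^2,
$$
so $\Gamma_m^p\le\delta$ when $k$ is late enough.

**Step 3: a radial quadruple.** Put $t=|z_m-z_k|$, and note that $t\le\Gamma_mv_m$. We claim that
$$
\begin{aligned}
\Gamma_m(v_m^2-C\delta)&\le F_m-F_k\le\langle s_m,z_m-z_k\rangle+C\delta\Gamma_m\\
&\le\lambda t+C\delta\Gamma_m\le\Gamma_m(v_m^2+C\delta).
\end{aligned}
$$
The first inequality follows by summing (5.4) and using (5.14). The second is (H2) at $x_m$ and $z_m$, whose total error is $O(\gamma_m+\Gamma_m^{1+p})$. The last two use $|s_m|<\lambda\le v_m$.

All terms of this chain thus differ by $O(\delta\Gamma_m)$. As $v_m\ge c$ and $n$ is large, we get $t>0$ and $\Gamma_m\le Ct$. With $\nu=(z_m-z_k)/t$, it follows that
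$$
|F_m-F_k-\lambda t|\le C\delta t,\qquad|x_m-z_m|\le C\gamma_m\le C\delta t,
$$
$$
|s_m-\lambda\nu|^2\le2\lambda\big(\lambda-\langle s_m,\nu\rangle\big)\le C\delta.
$$

Only finitely many indices $m$ occur as $\lambda$ varies, so the values of $t$ lie in an interval $[t_1,t_2]$ with $t_1>0$. Recall that $s_m=u_m+y_m$. Then $(z_k,F_k,t_1,t_2)$ is $C\sqrt\delta$-radial, with $G=1+\sup_l|u_l|$. For large $n$ this contradicts Lemma 5.4. Hence $r_k\to0$.

Finally, $x_k-z_k\to0$ and $u_k+y_k\to0$. The inequalities (H2) for the pairs (5.2) pass to the limit along any convergent subsequence. They give $y\in\partial f(z)$ and $-y\in\partial g(z)$ at its limit. ∎

We now return to the tensor model.

**Theorem 5.3 (convergence for the MPCP model).** Run Algorithm 1 with any data, any starting point and any penalties satisfying (S).

1. Along the whole sequence,
$$
\rho_k\|\mathcal B^k-\mathcal M_q^k\|_F\to0,\qquad\operatorname{dist}\Big(-\sum_q\mathcal T_q^k,\ N_{\mathcal C}(\mathcal B^k)\Big)\to0.
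$$
2. Either $\|\mathcal B^k\|_F\to\infty$, or $\mathcal B^k$ and all $\mathcal M_q^k$ have finite length and converge to one tensor $\mathcal B^*$. The second case always holds if $U<\infty$.
3. The multipliers are bounded. In the second case, each of their cluster points satisfies (4.2) together with $\mathcal B^*$.
4. In the second case, if $\rho_k=(k+k_0)^a$, then $\min_{k\le i\le2k}r_i=o(k^{a-1})$.

*Proof.* Use the identification in Section 4. The inclusion $u_k\in\partial g(x_k)$ says that
$$
\sum_q\alpha_q(s_k)_q-\sum_q\mathcal T_q^k\in N_{\mathcal C}(\mathcal B^k).
$$
So both quantities in part 1 are $O(r_k)$. Parts 1–3 now follow from Lemma 5.1 and Theorems 5.1 and 5.2. Part 4 holds because $\sum_{i=k}^{2k}\gamma_ir_i\to0$, while $\sum_{i=k}^{2k}\gamma_i$ has order $k^{1-a}$. ∎

## 6 Examples

### 6.1 Fast growth loses the KKT conditions

The first example disproves Theorem 5.2 of [1] for every initial penalty and every growth factor. It also excludes all exponents $a>1$.

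**Theorem 6.1.** Let $\tau>1$, $0<p\le1$ and $\sum_k1/\rho_k<\infty$. There is a $2\times2$ instance of (4.1), with $U=\infty$, on which Algorithm 1 converges to a point that is not a KKT point. The run starts from $\mathcal M^0=\mathcal P_\Omega\mathcal O$ and $\mathcal T^0=0$.

*Proof.* Here $Q=1$. Take $\beta_1=1$, and absorb $\alpha_1$ into $\rho_k$. Theorem 3.1 gives $\|\mathcal T^k\|_F\le\sqrt2$. We have $\mathcal B^1=\mathcal P_\Omega\mathcal O$ and
$$
\mathcal B^{k+1}-\mathcal B^k=-\mathcal P_{\Omega^c}\big((\mathcal T^k-\mathcal T^{k-1})/\rho_k+\mathcal T^k/\rho_{k+1}\big).
$$
So the total length is at most $L=3\sqrt2\sum_k1/\rho_k$, whatever the data.

Choose $b>\max(2L,\tau^{1/p})$ and complete
$$
\begin{pmatrix}1/2&1/2\\ b&x\end{pmatrix},
$$
in which only $x$ is missing. The limit has $|x|<b/2$. In this range,
$$
\sigma_1\ge b>\tau^{1/p}>1>\sigma_2>0.
$$
Hence $f_1$ is differentiable, $\psi'(\sigma_1)=0$ and $\psi'(\sigma_2)>0$. The KKT conditions would force $d\sigma_2/dx=0$. Differentiating
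$$
\sigma_1\sigma_2=\frac{b-x}2,\qquad\sigma_1^2+\sigma_2^2=\frac12+b^2+x^2
$$
would then give $\sigma_1^2=-x(b-x)\le3b^2/4$, a contradiction. ∎

### 6.2 Slow growth loses finite length

In the second example, one coordinate decreases slowly and sets the frequency of an oscillation. A concave term keeps this oscillation from dying out.

**Theorem 6.2.** Let $0<p\le1$ and $0<a\le2/(2+p)$. There are functions $f,g$ on $\mathbb R^3$ satisfying (H1)–(H3), with $g$ the indicator of a plane, that have the following property. For every large $k_0$, iteration (4.3) with $\rho_k=(k+k_0)^a$ has a bounded run with $\sum_k|z_k-z_{k-1}|=\infty$.

*Proof.* **Step 1: the problem.** Put $b=2(1-a)/a$, so that $b\ge p$. Choose an integer $m\ge2$ with $\delta=(1-a)/m<a/2$. Choose $K>0$ such that
$$
\tfrac K2\xi^{1+b}\ge4\xi^2-\tfrac18\qquad(0\le\xi\le6).
$$
Let $\omega(t,X)$ be a compactly supported semialgebraic $C^2$ function equal to $1$ on $[-1,1]^2$. Let $g$ be the indicator of $\{Y=0\}$, and let
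$$
f(t,X,Y)=|Y-\omega\,t^mX|+\omega\cdot\Big(\frac{\delta\,t^{m+2}}{m+2}-\frac{K|X|^{1+b}}{1+b}\Big).
$$
This has the form $|\Phi|+\Psi$, where $\nabla\Phi$ and $\nabla\Psi$ are bounded and $p$-Hölder. Its subgradients are $\lambda\nabla\Phi+\nabla\Psi$ with $\lambda\in\partial|\cdot|(\Phi)$. Since $f\ge\lambda\Phi+\Psi$, (H2) holds. Conditions (H1) and (H3) are immediate.

Relabel the iterations so that the run starts at index $k_0$ and $\rho_k=k^a$. Start from $z_{k_0}=(k_0^{-\delta},0,0)$ and $y_{k_0}=(0,0,1)$. Write $z_k=(t_k,X_k,Y_k)$, and let $\lambda_k\in[-1,1]$ be the third coordinate of $y_k$. Put
$$
\vartheta_k=t_k^m,\qquad\zeta_k=\rho_kX_k,\qquad V_k=\zeta_k^2+\lambda_k^2+2\vartheta_k\zeta_k\lambda_k.
$$
We prove by induction that
$$
t_k>0,\qquad\tfrac12\le k^{1-a}\vartheta_k\le2,\qquad|\zeta_k+\lambda_k|\le4,\qquad V_k\ge\tfrac12.\tag{6.1}
$$
These hold at $k_0$. Below, $o(\cdot)$ refers to $k_0\to\infty$, uniformly in $k>k_0$. We drop the subscript $k$ from $\vartheta,\zeta,\lambda$.

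**Step 2: the recursion.** Assume (6.1) at $k-1$. Since $u_k$ is normal to the plane, the first two coordinates of $s_k$ and $y_k$ agree. Thus $t$ and $X$ change by $O(\gamma_k)$. Consequently $t_k=t_{k-1}(1+o(1))$, $\zeta=O(1)$, and $\omega=1$ near $(t_k,X_k)$.

The inclusion $y_k\in\partial f(z_k)$ and the update $\lambda=\lambda_{k-1}-\rho_kY_k$ now give
$$
\begin{aligned}
t_{k-1}&=t_k+\gamma_k\big(\delta t_k^{m+1}-m\,t_k^{m-1}\gamma_k\zeta\lambda\big),\\
\zeta_{k-1}&=(1-1/k)^a\big(\zeta-\vartheta\lambda-Kk^{2a-2}|\zeta|^b\operatorname{sgn}\zeta\big),\\
\lambda&=\operatorname{Proj}_{[-1,1]}(\lambda_{k-1}-\vartheta\zeta).
\end{aligned}\tag{6.2}
$$
Since $\gamma_k/t_k^2=o(1)$, the first equation gives
$$
\vartheta^{-1}-\vartheta_{k-1}^{-1}=(1-a)\gamma_k(1+o(1))=(1+o(1))\big(k^{1-a}-(k-1)^{1-a}\big).
$$
This proves the bounds on $\vartheta$ in (6.1), and also $\vartheta_{k-1}=\vartheta+o(\vartheta^2)$. Since $1/k=o(\vartheta)$, the second equation gives
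$$
\zeta-\zeta_{k-1}=\vartheta\lambda+o(\vartheta).\tag{6.3}
$$

**Step 3: the amplitude.** Suppose that $\zeta+\lambda>4$, so that $\zeta>3$. Then either $\lambda=-1\le\lambda_{k-1}$, or $\lambda-\lambda_{k-1}<-3\vartheta$. In both cases (6.3) gives $\zeta+\lambda<\zeta_{k-1}+\lambda_{k-1}\le4$,a contradiction. The case $\zeta+\lambda<-4$ is symmetric.

If $|\lambda|=1$, then $V_k\ge1-o(1)$. Otherwise $\lambda_{k-1}=\lambda+\vartheta\zeta$. In that case (6.2) and $k^{2a-2}\ge\vartheta^2/4$ give
$$
\zeta_{k-1}^2+\lambda_{k-1}^2\le(1+\vartheta^2)(\zeta^2+\lambda^2)-\tfrac K2\vartheta^2|\zeta|^{1+b}+o(\vartheta^2),
$$
$$
\zeta\lambda-\zeta_{k-1}\lambda_{k-1}=\vartheta(\lambda^2-\zeta^2)+o(\vartheta).\tag{6.4}
$$
Therefore
$$
V_k-V_{k-1}\ge\vartheta^2\big(\lambda^2-3\zeta^2+\tfrac K2|\zeta|^{1+b}-o(1)\big)\ge\vartheta^2\big(\lambda^2+\zeta^2-\tfrac18-o(1)\big).
$$
This is positive, because $\lambda^2+\zeta^2=V_{k-1}+o(1)\ge\frac12-o(1)$. The induction is complete. Since $Y_k=\gamma_k(\lambda_{k-1}-\lambda_k)$, we also have $z_k\to0$.

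**Step 4: the length.** At every step,
$$
\zeta\lambda-\zeta_{k-1}\lambda_{k-1}\le\vartheta\big(2|\lambda|-\tfrac13\big).
$$
For $|\lambda|<1$, this follows from (6.4). For $|\lambda|=1$, it follows from (6.3) and $\zeta(\lambda-\lambda_{k-1})\le0$.

By (6.2), $X_k-X_{k-1}=\gamma_k\vartheta(\lambda+o(1))$. Hence
$$
|X_k-X_{k-1}|\ge\tfrac12\gamma_k(\zeta_k\lambda_k-\zeta_{k-1}\lambda_{k-1})+\tfrac18\gamma_k\vartheta_k.
$$
The first term has bounded partial sums, by summation by parts. The second is at least $1/(16k)$. So the length is infinite. ∎

### 6.3 Escape to infinity

**Remark 6.1.** For $U=\infty$, the first alternative in Theorem 5.3(2) does occur. Take $\alpha_1=\beta_1=1$ and $b=\tau^{1/p}$, and complete $\begin{pmatrix}0&b\\b&x\end{pmatrix}$. For $x>0$, we have $\sigma_1>b$ and $\sigma_2=b^2/\sigma_1<b$. The objective has negative derivative there, so no KKT point has $x>0$.

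Start from $x=2$ and $\mathcal T^0=0$, with $\rho_1$ large. The $(2,2)$ entry $m_k$ of $\mathcal M^k$ satisfies $m_k=m_{k-1}-\gamma_k\mathcal T^k_{22}$. Suppose that $m_{k-1}\ge1>m_k$. Then $\mathcal M^k$ is within $O(1/\rho_1)$ of the feasible matrix with $x=1$, near which $f_1$ is $C^1$. This gives $\mathcal T^k_{22}<0$ and $m_k>m_{k-1}$, a contradiction. So $m_k\ge1$ for all $k$, and Theorem 5.3 forces $\|\mathcal B^k\|_F\to\infty$.

## 7 Conclusion

A geometrically increasing penalty makes ADMM converge on the MPCP model, but the limit need not be a KKT point. Under (S), the same updates drive the KKT residual to zero on every run. Every run that does not tend to infinity then has finite length and a KKT limit. For the schedules $\rho_k=(k+k_0)^a$, these conclusions hold for all $k_0$ and all problems satisfying (H1)–(H3) if and only if
$$
\frac2{2+p}<a\le1.
$$

Two questions remain open. The upper endpoint is exact for the tensor model itself, but our example for the lower endpoint is not a completion problem. Also, when the KKT multiplier is not unique, we identify all cluster points of the multipliers but do not prove that the multipliers converge.
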